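\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\begin{document}

\title{Sharp coupling bounds for explosion in pulse-coupled resonate-and-fire models with the original reset}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study explosions, that is, infinitely many spikes in finite time, in finite networks of pulse-coupled resonate-and-fire neurons with Izhikevich's original reset on the threshold. Let $\sigma$ be the largest total excitatory output of a neuron, in units where a pulse of size 1 cancels the downward velocity after a reset. A symmetric pair can explode if and only if $\sigma>2$. For general networks the critical value is 1. No network with $\sigma\le1$ explodes, whereas there are purely excitatory networks with $\sigma$ arbitrarily close to 1 that explode from an open set of initial states. For $1<\sigma<2$, explosion from a set of positive measure requires at least $\sigma/(\sigma-1)$ neurons, and the number of firing orders must grow at an exponential rate of at least $\ln[1/(\sigma-1)]$ per spike. Thus 2 is the critical value, among all networks, for explosion with positive probability in an eventually periodic order.
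\end{abstract}

\maketitle

\section{\label{sec1}Introduction}

The resonate-and-fire model of Izhikevich \cite{izhikevich} adds a threshold and a reset to a damped linear oscillator. In its original form, the reset point lies on the threshold line. This causes no difficulty for a single neuron, which moves away from the line after each spike.

In a network, pulses can send a neuron back to the line almost at once. Miura and Okada \cite{miura} remarked that the firing rate of two coupled neurons would then grow without bound. For this reason they moved the reset point below the threshold before developing their theory of anti-phase states. They gave no condition for the explosion. It is therefore natural to ask for which couplings the change of reset can be dispensed with, and whether two neurons are a reliable guide to larger networks.

Later work on the model has treated global coupling \cite{miura2}, bursting and chaos in strongly coupled pairs \cite{nakada}, electrical coupling \cite{chartrand}, and grazing orbits \cite{makarenkov}. We know of no explosion criterion in this literature. Blow-up is well studied for mean-field limits of integrate-and-fire networks \cite{caceres,delarue}, but there it concerns the firing rate of infinitely many neurons. A closer analogue is inelastic collapse, where finitely many particles collide infinitely often in finite time \cite{bernu,mcnamara,castorrini}.

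In this paper, we find the critical couplings for finite networks with instantaneous pulses of the type used in \cite{miura}. We measure coupling by the largest total excitatory output $\sigma$ of a neuron, defined in Eq.~(\ref{sigma}). The symmetric pair of \cite{miura}, with the original reset restored, can explode exactly when $\sigma>2$. Below this value, no network explodes with positive probability in an eventually periodic firing order. However, suitable networks explode from open sets of initial states in irregular orders, and they do so for $\sigma$ arbitrarily close to 1. For $\sigma\le1$ there are no explosions.

In Sec.~\ref{sec2}, we define the network and express its dynamics in terms of firing times.

In Sec.~\ref{sec3}, we treat the pair. We then prove lower bounds on the coupling needed for an explosion, and on the number of firing orders and of neurons needed for an explosion of positive probability.

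In Sec.~\ref{sec4}, we give two constructions showing that the bound on the coupling is sharp. The first has only four neurons. The second is large and explodes from an open set.

\section{\label{sec2}Model}

We consider $N$ neurons,
\begin{equation}
\left\{\begin{array}{l}
\dfrac{dx_i}{dt}=-x_i-10y_i+I_i+\displaystyle\sum_j K_{ij}\sum_k\delta(t-t_{j,k}),\\[3mm]
\dfrac{dy_i}{dt}=10x_i-y_i,
\end{array}\right.
\label{model}
\end{equation}
where $t_{j,k}$ is the $k$th firing time of neuron $j$. The inputs $I_i$ and couplings $K_{ij}$ are real constants, and $K_{ii}=0$. A neuron fires when $y_i$ reaches 1 and is then reset to $(x_i,y_i)=(0,1)$. A pulse that arrives at the instant of a reset is lost. Initial states satisfy $y_i<1$ for all $i$.

After a reset, $dy_i/dt=-1$. Hence the solution is uniquely defined until firing times accumulate. We say that an initial state \emph{explodes} if they accumulate at a finite time. Statements about probability refer to Lebesgue measure on the initial states. The \emph{firing order} is the sequence of labels of the neurons that fire, with simultaneous spikes listed by increasing label.

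A pulse from $j$ increases $dy_i/dt$ by the weight $w_{ij}=10K_{ij}$. We write $w^+=\max(w,0)$ and define
\begin{equation}
\sigma=\max_j\sum_i w_{ij}^+ .
\label{sigma}
\end{equation}
The spectral radius $\rho$ of the matrix $(w_{ij}^+)$ satisfies $\rho\le\sigma$.

We call $d_i=1-y_i$ the \emph{depth}. Suppose neuron $i$ was last reset at time $s$ and has since received pulses of weights $w_l$ at times $t_l$. Integration of Eq.~(\ref{model}) gives the spike-response form \cite{gerstner}
\begin{equation}
d_i(t)=a_i(t-s)-\sum_{s<t_l<t}w_l\,\gamma(t-t_l),
\label{depth}
\end{equation}
where
\begin{equation}
\gamma(t)=\frac{e^{-t}\sin 10t}{10},\qquad
a_i(t)=1-e^{-t}\cos10t-10I_i\int_0^t\gamma(r)\,dr .
\end{equation}
Both functions vanish at $t=0$. There are constants $c,\ell_0>0$ with $c\ell_0<1$ such that
\begin{equation}
|a_i'(t)-1|\le ct,\qquad 1-ct\le\gamma'(t)\le1\qquad(0\le t\le\ell_0).
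\label{short}
\end{equation}

An \emph{interval} of a neuron is the open interval between two consecutive spikes of that neuron. Its \emph{charge} is $q=\sum w_l^+$, summed over the pulses received in it. If we replace $a_i(t)$ and $\gamma(t)$ by $t$, the firing condition for an interval $(s,t)$ becomes
\begin{equation}
t-s=\sum_{s<t_l<t}w_l\,(t-t_l).
\label{linear}
\end{equation}
We use Eq.~(\ref{linear}) to design solutions, but all theorems concern the exact model.

Since a reset erases the state of a neuron, the vector $u=(u_1,\dots,u_N)$ of first firing times determines all later spikes. In the \emph{network started from $u$}, neuron $i$ is silent before $u_i$, fires at $u_i$, and follows Eq.~(\ref{model}) afterwards.

\begin{lemma}\label{start}
Let $u$ have distinct entries in $(0,1/10)$. Suppose that in the network started from $u$, no neuron fires twice up to time $\max_iu_i$. Then some initial state has first firing times $u$, and the first firing times are continuous functions of the initial state near it.
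\end{lemma}
\begin{proof}
Just before $u_i$, give neuron $i$ the state with $y_i=1$ and $dy_i/dt=V$. Integrate backward to $t=0$, including the pulses at the times $u_j<u_i$. This gives $y_i(t)=1+V\gamma(t-u_i)+O(u_i-t)$, with an error independent of $V$. We have $\gamma(-r)\le-r/2$ for $0\le r\le1/10$. Thus $y_i<1$ on $[0,u_i)$ for large $V$, and the states at $t=0$ produce the required spikes. These spikes are transversal crossings at distinct times, which gives continuity.
\end{proof}

\section{\label{sec3}Theory of explosions}

\subsection{Explosion of two neurons}

As in \cite{miura}, let $T$ be the time from a reset to the next pulse, and $T'$ the time from that pulse to firing. With the original reset, the return map $T\mapsto T'$ satisfies
\begin{equation}
a_i(T+T')=w\,\gamma(T'),\qquad w=10K.
\label{return}
\end{equation}

\begin{theorem}\label{pair}
Let $N=2$ and $K_{12}=K_{21}=K$. If $K\le1/5$, no initial state explodes. If $K>1/5$, a nonempty open set of initial states explodes with the two neurons firing alternately.
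\end{theorem}
\begin{proof}
Let $w>2$ and let $T$ be small. The depth increases until the pulse arrives and then has slope $1-w+O(T)$. Hence $T'=T/(w-1)+O(T^2)$. The other neuron receives no input during this time and does not fire. The successive gaps thus decrease geometrically, and Lemma~\ref{start} gives the open set.

Now let $w\le2$, and suppose there is an explosion. Since $a_i>0$ on $(0,\ell_0]$, every short interval contains a spike of the other neuron. The late spikes therefore alternate strictly, with gaps tending to zero. Equations~(\ref{short}) and (\ref{return}) give $T+T'-c(T+T')^2\le2T'$. If $T'<T$, this implies $T'\ge T(1-4cT)$. In either case $1/T'\le1/T+8c$ for small $T$. The gaps then have a divergent sum, a contradiction.
\end{proof}

\subsection{Existence of explosions}

The next theorem allows weights of both signs. For $\rho<1$, the proof is a count of spikes like the one behind the stability condition for Hawkes processes \cite{bremaud}. The case $\rho=1$ also uses their timing.

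\begin{theorem}\label{safe}
If $\rho\le1$, and in particular if $\sigma\le1$, no initial state explodes.
\end{theorem}
\begin{proof}
Suppose there is an explosion at time $t_*$, and let $J$ be the set of neurons that fire infinitely often. Near $t_*$ only these neurons fire, and the lengths of their intervals tend to zero. For a late interval $(s,s+S)$, Eqs.~(\ref{depth}) and (\ref{short}) give
\begin{equation}
S-cS^2\le qS-\sum_l w_l^+(t_l-s).
\label{budget}
\end{equation}
In particular $q\ge1-cS>0$. Only finitely many sums of positive weights lie in any bounded range. Hence there is $\eta>0$ such that every late interval has either $q=1$ or $q\ge1+\eta$.

In the graph of positive weights on $J$, choose a strongly connected component $J'$ that receives no edge from the rest of $J$. Every neuron of $J'$ receives an edge, so the matrix $(w^+_{ij})$ on $J'$ is irreducible. It has a positive left eigenvector $(\pi_i)$ with eigenvalue at most 1. Fix a late time $t_0$ and let $t<t_*$. Suppose that in $[t_0,t]$ neuron $i\in J'$ has $n_i$ spikes and $b_i$ intervals with $q\ge1+\eta$. Then
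\[
n_i-1+\eta b_i\le\sum_{j\in J'}w_{ij}^+n_j .
\]
Multiplying by $\pi_i$ and summing gives $\eta\sum\pi_ib_i\le\sum\pi_i$, uniformly in $t$. Thus all sufficiently late intervals in $J'$ have $q=1$. By Eq.~(\ref{budget}), there is a constant $c'$ such that an interval of this kind with length $S$ receives all its excitatory pulses within time $c'S^2$ of its start.

Choose $t_1$ close to $t_*$. Among the intervals in $J'$ that end after $t_1$, take a longest one, say the interval $(s,s+S)$ of neuron $i$. We may assume $Nc'S<1$. Suppose a neuron of $J'$ is silent in $(s+kc'S^2,s+S)$, where $k<N$. Its interval containing this gap ends after $t_1$ and so has length at most $S$. Hence all neurons that excite it are silent in $(s+(k+1)c'S^2,s+S)$. Starting from $i$ and $k=0$, we find that all of $J'$ is silent in $(s+(N-1)c'S^2,s+S)$.

Take the last spike of $J'$ before this silence. The interval that it starts ends after $t_1$. That interval must therefore receive a pulse from $J'$ strictly after its start and within time $c'S^2$ of it. There is no such spike, a contradiction.
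\end{proof}

The same count shows that the reset $(0,-1)$ of \cite{miura} prevents explosion in every finite network. With that reset the depth starts at 2, so a short interval has $q\ge1/S>\sigma+1$. Then $(\sigma+1)\sum_i(n_i-1)\le\sigma\sum_in_i$, which bounds the number of late spikes.

\subsection{Probability of explosions}

We next show that a weakly coupled network can explode with positive probability only in an irregular order. We first check that passing from initial states to firing times respects null sets. Let $u_i^n$ be the time of the earliest spike of neuron $i$ that is not among the first $n$ spikes of the network. We set $u_i^n=\infty$ if there is none.

\begin{lemma}\label{null}
Let $n\ge0$, let $J$ be a nonempty set of neurons, and let $Z\subset\mathbb R^J$ be a null set. The initial states for which $u^n$ is finite exactly on $J$, with $(u_i^n)_{i\in J}\in Z$, form a null set. In particular, simultaneous spikes have probability zero.
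\end{lemma}
\begin{proof}
We change one variable at a time. By Fubini's theorem, it suffices to check that each change pulls null sets back to null sets when the other variables are fixed. Deleting the variable of a neuron that will not fire again clearly has this property.

For $n=0$, fix the order in which the neurons first fire. In this order, replace each initial value $z=x_i+\mathrm iy_i$ by the first firing time $t=u_i^0$. The input to neuron $i$ before $t$ is determined by the first firing times already introduced. The firing condition is therefore $\mathrm{Im}(ze^{(-1+10\mathrm i)t})=H(t)$, with $H$ fixed and locally Lipschitz. If $t$ lies in a null set $Z_0$, then $z$ lies in the image of $Z_0\times\mathbb R$ under the locally Lipschitz map
\[
(t,r)\mapsto(r+\mathrm iH(t))e^{(1-10\mathrm i)t}.
\]
This image is null.

To pass from $u^n$ to $u^{n+1}$, we replace the smallest coordinate $s=u_i^n$ by the next firing time $t$ of that neuron. By induction we may assume the smallest coordinate is unique. The pulse sent at $s$ is erased by the resets of the other neurons, so their spikes before $t$ depend only on the other coordinates. Thus $a_i(t-s)=H(t)$, again with $H$ fixed and locally Lipschitz. The function $a_i$ is analytic and nonconstant. Hence $(0,\infty)$ is a countable union of points and compact intervals on each of which $a_i$ has a Lipschitz inverse. If $t$ lies in a null set, then $s=t-a_i^{-1}(H(t))$ lies in a countable union of Lipschitz images of that set, which is null.
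\end{proof}

For a set $B$ of exploding initial states, let $p_B(n)$ be the number of different orders of the first $n$ spikes that occur in $B$. The following bound compares volume expansion with the number of available symbol sequences, as is done in the data-rate bounds of control theory \cite{nair}.

\begin{theorem}\label{entropy}
Let $1<\sigma<2$, and let $B$ be a set of exploding initial states with positive measure. Then
\begin{equation}
\liminf_{n\to\infty}\frac{\ln p_B(n)}{n}\ge\ln\frac1{\sigma-1}
\qquad\mbox{and}\qquad N\ge\frac{\sigma}{\sigma-1}.
\label{bounds}
\end{equation}
Consequently, when $\sigma<2$, the initial states that explode with an eventually periodic firing order form a null set.
\end{theorem}
\begin{proof}
Fix $\kappa>\sigma-1$. Choose $\ell\le\ell_0$ so small that $\chi=1-c\ell$ satisfies $\sigma/\chi-1<\kappa$. For each state in $B$ there are integers $n_0,n_1$, a set $J$ and a rational $\tau$ with the following properties. All spikes after the first $n_0$ come from $J$ and lie in $(\tau,\tau+\ell)$, and every neuron of $J$ appears among the first $n_1$ of them. There are countably many choices. We may therefore shrink $B$ so that these data are fixed and no spikes are simultaneous. By Lemma~\ref{null}, the vectors $(u_i^{n_0})_{i\in J}$ form a set $X$ of positive outer measure. Put $r=|J|$, and renumber the spikes by discarding the first $n_0$.

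Fix an order $i_1,\dots,i_n$ that occurs, with $n$ large. We estimate the measure of the part of $X$ that produces it. Call an index $k<n$ \emph{closed} if the label $i_k$ appears again in this list. Let $k^+$ be the index of its next appearance if $k$ is closed, and let $k^+=n$ otherwise. There are $n-r$ closed indices. On the domain $\tau<t_1<\dots<t_n<\tau+\ell$, define
\begin{equation}
F_k=a_{i_k}(t_{k^+}-t_k)-\sum_{k<l<k^+}w_{i_ki_l}\,\gamma(t_{k^+}-t_l).
\end{equation}
On an actual orbit, $F_k=0$ for closed $k$. The other $r-1$ values are depths at time $t_n$ and are $O(n)$. Write $a'_{(k)}=a_{i_k}'(t_{k^+}-t_k)$, so that $a'_{(k)}\ge\chi$.

We compare two maps on this domain. The first is $\Psi=(F_1,\dots,F_{n-1},t_n)$. The function $F_k$ involves only $t_k,\dots,t_n$, and $\partial F_k/\partial t_k=-a'_{(k)}$. We can thus recover $t_{n-1},\dots,t_1$ in turn from $\Psi$. Hence $\Psi$ is a diffeomorphism onto its image, and $|\det D\Psi|=\prod_{k<n}a'_{(k)}$.

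The second map is $\Xi$. Its $l$th component is $t_l$ if $l$ is the first appearance of its label. Otherwise it is $F_k$, where $k$ is the closed index with $k^+=l$. This component involves only $t_1,\dots,t_l$. Hence
\[
|\det D\Xi|=\prod_{k\ \mathrm{closed}}|v_k|,\qquad v_k=-\frac{\partial F_k}{\partial t_{k^+}}.
\]
On an actual orbit, $v_k$ is the velocity with which the neuron reaches the threshold. If $q_k$ is the charge of that interval, Eq.~(\ref{short}) gives $0\le v_k\le q_k-a'_{(k)}$.

The map $\Xi\circ\Psi^{-1}$ preserves the coordinates $F_k$ with $k$ closed. On the slice where they vanish, it sends $t_n$ and the $r-1$ depths to the $r$ first firing times. At an actual orbit, the Jacobian of this map between $r$-dimensional spaces is therefore
\begin{equation}
\frac{|\det D\Xi|}{|\det D\Psi|}
\le\chi^{-r}\prod_{k\ \mathrm{closed}}\Bigl(\frac{q_k}{\chi}-1\Bigr)
\le\chi^{-r}\Bigl(\frac{\sigma n}{\chi(n-r)}-1\Bigr)^{n-r}.
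\label{jacobian}
\end{equation}
The last step uses the inequality of arithmetic and geometric means. It also uses $\sum q_k\le\sigma n$, which holds because each spike delivers a total charge of at most $\sigma$.

The right-hand side of Eq.~(\ref{jacobian}) is $O((\sigma/\chi-1)^n)$, and actual orbits occupy a part of the slice with volume $O(n^{r-1})$. By the area formula, each order accounts for a part of $X$ with outer measure at most $\kappa^n$ when $n$ is large. At least a constant times $\kappa^{-n}$ orders are needed to cover $X$. Letting $\kappa\to\sigma-1$ proves the first bound.

Every short interval contains a pulse, so $i_{k+1}\ne i_k$. There are at most $N(N-1)^{n-1}$ such orders. Thus $N-1\ge1/(\sigma-1)$, which is the second bound.

Finally, the first bound shows that no single infinite firing order has a set of exploding states of positive measure. There are only countably many eventually periodic orders. The case $\sigma\le1$ is covered by Theorem~\ref{safe}.
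\end{proof}

\section{\label{sec4}Results}

\subsection{Two weakly coupled pairs}

By Theorem~\ref{pair}, a symmetric pair with $1/10<K<1/5$ cannot explode. Two such pairs can, however weakly they excite each other.

\begin{theorem}\label{four}
Take two pairs of neurons, with coupling $K\in(1/10,1/5)$ in both directions within each pair. Let each neuron also excite both neurons of the other pair with coupling $K'>0$. For all inputs $I_i$, some initial state explodes.
\end{theorem}
\begin{proof}
Put $w=10K=1+\eta$, where $0<\eta<1$, and $\varepsilon=10K'$. We first construct a self-similar solution of Eq.~(\ref{linear}), as is customary for inelastic collapse. The pairs take turns to fire bursts of $M$ alternating spikes, with $M$ even. The first burst has times $\eta^{M-k}$ for $k=1,\dots,M$. Each later burst is the image of the preceding one under $f(t)=b+\mu t$.

Intervals within a burst satisfy Eq.~(\ref{linear}) because $1-\eta^2=w(1-\eta)$. The first pair ends its burst at times $\eta$ and $1$. Its two neurons next fire, in the same order, at $s_j=f(f(\eta^{M-j}))$ for $j=1,2$. The only remaining conditions are
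\begin{align*}
s_1-\eta&=w(s_1-1)+\varepsilon\sum_{k=1}^M\bigl(s_1-f(\eta^{M-k})\bigr),\\
s_2-1&=w(s_2-s_1)+\varepsilon\sum_{k=1}^M\bigl(s_2-f(\eta^{M-k})\bigr).
\end{align*}
Set $\mu=\zeta/M$. The terms in the sums equal $\mu(b+\mu\eta^{M-j}-\eta^{M-k})$. As $M\to\infty$, the equations converge in $C^1$ on compact sets of $(b,\zeta)$ to
\[
b-\eta=w(b-1)+\varepsilon\zeta b,\qquad b-1=\varepsilon\zeta b .
\]
These have the nondegenerate solution $b=2/w>1$, $\zeta=(b-1)/(\varepsilon b)>0$. Thus for large $M$ there is a solution with $b>1$ and $0<\mu<1$. Its spike times are strictly increasing and converge. Every interval has charge $q\ge w>1$. The corresponding piecewise linear depth is concave, with initial slope 1 and final slope $1-q<0$. It is therefore positive inside the interval.

We now correct this solution by the Lyapunov--Perron method. Move the limit time to 0, and let $e^m\in\mathbb R^{2M}$ be a correction to the times of bursts $2m$ and $2m+1$. These times have size $\mu^{2m}$. Since $q>1$, Eq.~(\ref{linear}) can be solved for each new spike in turn. The exact firing conditions thus take the form
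\[
e^{m+1}=Ae^m+Q_m(e^m,e^{m+1}),
\]
where $A$ is a constant matrix. For corrections of size $O(\mu^{2m})$, the remainder $Q_m$ is $O(\mu^{4m})$ and has Lipschitz constant $O(\mu^{2m})$.

Choose $\nu\in(\mu^4,\mu^2)$ that is not the modulus of an eigenvalue of $A$. Let $\Pi_<$ and $\Pi_>$ be the spectral projections for moduli below and above $\nu$. It suffices to solve
\[
e^m=\sum_{m_0\le k<m}A^{m-1-k}\Pi_<Q_k-\sum_{k\ge m}A^{m-1-k}\Pi_>Q_k\qquad(m\ge m_0),
\]
where negative powers are taken on the range of $\Pi_>$. For large $m_0$, the right-hand side is a contraction of the unit ball of the norm $\sup_{m\ge m_0}\nu^{-m}|e^m|$. Its fixed point has $e^m=o(\mu^{2m})$, so the order of the late spikes is unchanged.

After rescaling by $\mu^{-2m}$, the exact depths converge uniformly to the piecewise linear ones, and their slopes converge near both ends of each interval. Hence there is no premature threshold crossing in late intervals. Start with the last two spikes of a late burst and the first two of the next, shift time, and apply Lemma~\ref{start}.
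\end{proof}

Here $\sigma=10K+20K'$ can be arbitrarily close to 1, so Theorem~\ref{safe} is sharp already for symmetric networks of four neurons. When $\sigma<4/3$, however, Theorem~\ref{entropy} shows that these explosions have probability zero.

\subsection{Explosion from an open set}

With more neurons, the critical value remains 1 even if null sets are ignored.

\begin{theorem}\label{open}
For every $\sigma_0>1$ there are $N$ and couplings $K_{ij}\ge0$ with $\sigma<\sigma_0$ such that, for all inputs $I_i$, a nonempty open set of initial states explodes.
\end{theorem}

The obstacle is visible in Eq.~(\ref{linear}). An error in the reset time $s$ is multiplied by $-1/(q-1)$, which is large when $q$ is close to 1. We remove this dependence by placing the reset inside a packet of many weak pulses, sent by a population that we call a \emph{guide}. A neuron that is reset later loses more of these pulses. For the right pulse density, the loss cancels the effect of the delay up to a rounding error. In Eq.~(\ref{linear}), $s$ is then replaced by the mean firing time of the guide.

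This is a form of quantized feedback, which is known to confine unstable systems at the price of chaotic motion \cite{delchamps}. Holding an unstable orbit by small corrections is also the idea of \cite{ott}. Here the corrections must come from the network itself, and their cost counts toward $\sigma$. We first design a linear system for the mean firing times of populations, and then realize it with neurons.

Let $L\ge2$, $h=1/(3L)$ and $0<\mu\le1$. Each population $p$ has a phase $\theta_p\in[0,1)$. Its intended firing time in cycle $n$ is $-\mu^{n+\theta_p}$ if $\mu<1$, and $n+\theta_p$ if $\mu=1$. These times satisfy Eq.~(\ref{linear}) for a single input, arriving a phase lag $\lambda\in(0,1)$ before firing, if its weight is
\begin{equation}
W(\lambda)=\frac{1-\mu}{\mu^{1-\lambda}-\mu}.
\end{equation}
At $\mu=1$ we take the limit $W(\lambda)=1/\lambda$. Table~\ref{network} lists the populations, with
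\begin{equation}
\alpha=1-\frac1{W(h)},\qquad \frac{\alpha}{W(1-h)}+\frac{\beta}{W(2/3)}=1.
\label{ab}
\end{equation}
The second relation makes the intended times satisfy Eq.~(\ref{linear}) for $P$. At $\mu=1$ we have $\alpha=1-h$ and $\beta=3h-3h^2/2$, so $\alpha+\beta>1$.

\begin{table}[t]
\caption{\label{network}Populations used for Theorem~\ref{open}. The symbol $D_L$ stands for $C_L$.}
\begin{ruledtabular}
\begin{tabular}{lllll}
Population & Phase & Driven by & Weight & Guide\\
\hline
$C_k$ $(1\le k\le L)$ & $kh$ & $P$ & $W(kh)$ & none\\
$D_k$ $(1\le k<L)$ & $kh$ & $D_{k+1}$ & $W(1-h)$ & $C_k$\\
$R_1$ & $1/3$ & $D_1$ & $W(1/3-h)$ & none\\
$R_2$ & $2/3$ & $R_1$ & $W(1/3)$ & none\\
$R_0$ & $0$ & $R_2$ & $W(1/3)$ & none\\
$E$ & $h$ & $R_0$ & $W(h)$ & $C_1$\\
$P$ & $0$ & $E$ and $C_L$ & $\alpha$ and $\beta$ & $R_0$\\
\end{tabular}
\end{ruledtabular}
\end{table}

The populations $P$ and $C_k$ act as a clock. Most of the input to $P$ comes around the long chain of populations $D_k$, whose weights are close to 1. This chain greatly amplifies timing errors, and $\alpha$ is chosen so that the errors cancel before they reach the clock.

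Let $W_{pj}$ be the matrix of driving weights in the table. Let $g(p)$ be the guide of $p$, or $p$ itself if it has no guide. The linear system is
\begin{equation}
t_p^{n+1}-t_{g(p)}^n=\sum_jW_{pj}\,(t_p^{n+1}-t_j^*),
\label{skeleton}
\end{equation}
where $t_j^*=t_j^{n+1}$ if $\theta_j<\theta_p$, and $t_j^*=t_j^n$ if $\theta_j>\theta_p$. For $\mu$ near 1, all row sums of $(W_{pj})$ exceed 1. Solving in order of phase gives $t^{n+1}=A_\mu t^n$. For $\mu<1$, the matrix $A_\mu$ has the eigenvector $\mathbf 1=(1,\dots,1)$ with eigenvalue 1, and the eigenvector $v=(\mu^{\theta_p})_p$ with eigenvalue $\mu$.

\begin{lemma}\label{design}
Given $\sigma_0>1$, we can choose $L$ and $\mu\in(9/10,1)$ so that:

(i) all row sums of $(W_{pj})$ exceed $1$, and those of unguided populations exceed $5/2$;

(ii) the eigenvalues $1$ and $\mu$ of $A_\mu$ are simple, and all others have modulus less than $2/3$;

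(iii) there are positive integers $m_p$ with $\sum_pm_pW_{pj}<\sigma_0m_j$ for every $j$.
\end{lemma}
\begin{proof}
We calculate at $\mu=1$ and then use continuity. At $\mu=1$ every unguided population has weight at least 3, which gives (i).

For (ii), denote firing times by the names of the populations, and replace the variable $E$ by $G=\alpha E-R_0$. Equations~(\ref{ab}) and (\ref{skeleton}) give the closed subsystem
\begin{equation}
\begin{aligned}
G^{n+1}&=-hC_1^n, & (\beta-h)P^{n+1}&=G^n+\beta C_L^n,\\
(1-h)C_1^{n+1}&=P^{n+1}-hC_1^n,\qquad & 2C_L^{n+1}&=3P^{n+1}-C_L^n .
\end{aligned}
\end{equation}
One eigenvalue is 0, since $P^n$ does not occur. The eigenvalue 1 has multiplicity at least two, since $t_p^n=1$ and $t_p^n=n+\theta_p$ are both solutions. The trace is $(7-3h)/(4-3h)-h/(1-h)$. The fourth eigenvalue is therefore
\[
-\frac1{(4-3h)(1-h)},
\]
which has modulus less than $1/2$ because $h\le1/6$.

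List the other variables as $C_2,\dots,C_{L-1},D_{L-1},\dots,D_1,R_1,R_2,R_0$. Each depends only on the closed subsystem, on earlier variables in the list, and on its own previous value. The coefficient of that value is 0 for $D_k$. For the others it is $-1/(W-1)$ with $W\ge3$. Thus $A_1$ has a double eigenvalue 1, and all its other eigenvalues have modulus at most $1/2$. This proves (ii) for $\mu$ close to 1.

The graph of $(W_{pj})$ has two simple cycles, both through $P$. The cycle $P\to C_L\to P$ has weight product $g_1=3\beta\le3/L$. The other has length $L+5$ and weight product
\[
g_2=3\cdot(1-h)^{-(L-1)}\cdot\frac1{1/3-h}\cdot3\cdot3\cdot\frac1h\cdot(1-h)\le729L .
\]
The spectral radius is the positive root $z$ of $g_1z^{-2}+g_2z^{-L-5}=1$. It is less than $\sigma_0$ for large $L$, and remains so for $\mu$ close to 1. The row vector $\mathbf 1^{\mathsf T}(\sigma_0-(W_{pj}))^{-1}$ is then positive and satisfies the strict inequalities in (iii). Approximate it by a rational vector and clear denominators.
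\end{proof}

\begin{proof}[Proof of Theorem~\ref{open}]
Fix the data of Lemma~\ref{design}, and let $\delta>0$ be small. Multiply all $m_p$ by a common integer so that $m_p\ge1/\delta$. The constants in the estimates below depend only on $L$, $\mu$ and the ratios $m_p/m_j$.

\emph{The network.} Population $p$ has $m_p$ neurons. In an unguided population, assign to them the numbers $\xi_i=(2i-m_p-1)/m_p$, which are evenly spaced in $(-1,1)$ and have mean zero. In a guided population, put $\xi_i=0$. An unguided neuron with phase lag $\lambda$ receives from its driving population the total weight
\begin{equation}
\frac{(1-\mu)(1+\delta\xi_i)}{\mu^{1-\lambda}-\mu(1+\delta\xi_i)}=W(\lambda)+O(\delta).
\label{spread}
\end{equation}
Put $\Gamma=2\delta/(1-\mu)$. A guided neuron receives the total weight $(1-\Gamma/2)W_{pj}$ from each driving population $j$, and the total weight $\Gamma$ from its guide. Each total is divided equally among the neurons of the sending population. There are no other connections. The output of a neuron in population $j$ is $\sum_p(m_p/m_j)W_{pj}+O(\delta)$. Hence $\sigma<\sigma_0$ for small $\delta$.

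\emph{One cycle.} Suppose that in one cycle each neuron $i$ of each population $p$ fires at
\begin{equation}
t_i=\tau-S\mu^{\theta_p}(1+\delta\xi_i)+e_i,\qquad |e_i|\le\delta S/4 .
\label{cycle}
\end{equation}
Assume $S\le\ell_0$ and $cS\le\delta^2$, so that replacing $a_i(t)$ and $\gamma(t)$ by $t$ causes errors $O(\delta^2S)$. We claim that the next firing times are
\begin{equation}
t_i'=\tau-\mu S\mu^{\theta_p}(1+\delta\xi_i)+e_i',\qquad e_i'=O(\delta S).
\label{next}
\end{equation}

To see this, go through the phases in increasing order. At each phase treat the unguided populations first; every guide is itself unguided. As long as the earlier spikes obey these estimates, the depth of a neuron is within $O(\delta S)$ of the piecewise linear depth for $\delta=0$ and $e=0$. That depth is concave and positive inside its interval, with initial slope 1 and negative final slope. The driving pulses arrive at a distance of order $S$ from both ends. The guide pulses change the slope by only $O(\delta)$. Thus the actual slope has the same sign near each end as the piecewise linear one, and the next zero lies within $O(\delta S)$ of the intended time. The same comparison shows that no neuron fires a second time before the current cycle is complete. Since the number of phases is fixed, Eq.~(\ref{next}) follows for small $\delta$.

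We now refine this estimate. Bars denote population means, and $\bar e_j^*$ is $\bar e_j'$ or $\bar e_j$ according to the rule in Eq.~(\ref{skeleton}). Let $\Delta$ be the largest value of $|e_i-\bar e_p|$ in unguided populations. By Eq.~(\ref{spread}), the times with $e=e'=0$ satisfy Eq.~(\ref{linear}) exactly for an unguided neuron. For such a neuron we therefore have
\begin{equation}
e_i'-e_i=\sum_jW_{pj}(e_i'-\bar e_j^*)+O(\delta^2S).
\label{unguided}
\end{equation}

For a guided neuron $i$, put $Y=S\mu^{\theta_p}$. The pulse of neuron $k$ in its guide arrives after the reset exactly when $\xi_k<(e_k-e_i)/(\delta Y)$. The right-hand side lies in $(-1,1)$ by Eq.~(\ref{cycle}). The fraction of guide pulses that survive the reset is thus
\[
\frac12+\frac{\bar e_{g(p)}-e_i}{2\delta Y}+O\Bigl(\frac1{m_{g(p)}}+\frac{\Delta}{\delta S}\Bigr).
\]
Each of them acts for a time $(1-\mu)Y+O(\delta S)$. Their contribution to the right-hand side of Eq.~(\ref{linear}) is
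\[
\delta Y+\bar e_{g(p)}-e_i+O(\delta^2S+\Delta).
\]
The factor $1-\Gamma/2$ in the driving weights subtracts $\delta Y+O(\delta^2S)$. Guide pulses of the next cycle that arrive before $t_i'$ contribute only $O(\Gamma\delta S)=O(\delta^2S)$. The term $-e_i$ cancels the same term on the left-hand side, and we obtain
\begin{equation}
e_i'-\bar e_{g(p)}=\sum_jW_{pj}(e_i'-\bar e_j^*)+O(\delta^2S+\Delta).
\label{guided}
\end{equation}

\emph{Iteration.} Write the vector of mean firing times in cycle $n$ as $\tau_n\mathbf 1-S_nv+r^n$. Here $r^n$ lies in the invariant subspace of $A_\mu$ complementary to $\mathbf 1$ and $v$. On this subspace choose a norm with $\|A_\mu r\|\le\frac23\|r\|$. Define $e_i$ by the equality in Eq.~(\ref{cycle}) with $(\tau,S)=(\tau_n,S_n)$, so that $\bar e=r^n$. Let $\Delta_n$ and $\tilde\Delta_n$ be the largest values of $|e_i-\bar e_p|$ in the unguided and guided populations, respectively.

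Averaging Eqs.~(\ref{unguided}) and (\ref{guided}) gives $\bar e'=A_\mu\bar e+O(\delta^2S_n+\Delta_n)$. Subtracting the averages shows that, up to the stated errors, deviations from the mean are multiplied by $-1/(W-1)$ in an unguided population of weight $W$, and by 0 in a guided one. Replacing $\mu S_n$ by $S_{n+1}$ in Eq.~(\ref{next}) changes these deviations by $O(\delta^2S_n)$. Thus there is a constant $c_0$ such that, as long as the assumptions on one cycle hold,
\begin{align*}
\Delta_{n+1}&\le\tfrac23\Delta_n+c_0\delta^2S_n,\\
\|r^{n+1}\|&\le\tfrac23\|r^n\|+c_0(\delta^2S_n+\Delta_n),\\
\max\bigl(\tilde\Delta_{n+1},\,|S_{n+1}-\mu S_n|,\,|\tau_{n+1}-\tau_n|\bigr)&\le c_0(\delta^2S_n+\Delta_n).
\end{align*}
Put $c_1=6c_0$ and $c_2=6c_0(1+c_1)$, and consider the conditions
\begin{equation}
\Delta_n<c_1\delta^2S_n,\qquad \|r^n\|<c_2\delta^2S_n,\qquad \tilde\Delta_n<c_2\delta^2S_n .
\label{trap}
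\end{equation}
For small $\delta$, they imply the bound in Eq.~(\ref{cycle}) and also
\[
\tfrac56S_n\le S_{n+1}\le\tfrac12(1+\mu)S_n .
\]
The three inequalities above then give Eq.~(\ref{trap}) for $n+1$. Hence $S_n$ decreases geometrically and $\tau_n$ converges, so the network explodes.

Equation~(\ref{trap}) for $n=0$, together with $0<S_0<\min(\ell_0,\delta^2/c)$, defines a nonempty open set of first firing times. The inputs $I_i$ enter only through this bound on $S_0$. The set contains a vector with distinct entries in $(0,1/10)$, and Lemma~\ref{start} completes the proof.
\end{proof}

\section{Summary and discussion}

We have determined how far the original reset of the resonate-and-fire model can be kept in a finite pulse-coupled network. Table~\ref{summary} collects the results. The symmetric pair studied in \cite{miura} cannot explode for $K\le1/5$. This value is also critical, among all networks, for explosions of positive probability in an eventually periodic order. As a bound on total output that excludes all explosions, it is too large by a factor of exactly two.

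\begin{table}[t]
\caption{\label{summary}Infimum of $\sigma$ over the networks that show each behavior.}
\begin{ruledtabular}
\begin{tabular}{lcl}
Behavior & Infimum & Theorems\\
\hline
Explosion of a symmetric pair & 2 & \ref{pair}\\
Explosion with positive probability, eventually periodic order & 2 & \ref{pair}, \ref{entropy}\\
Explosion of four symmetrically coupled neurons & 1 & \ref{safe}, \ref{four}\\
Explosion from an open set & 1 & \ref{safe}, \ref{open}\\
\end{tabular}
\end{ruledtabular}
\end{table}

The two values have a simple meaning. A neuron needs charge 1 to stop moving away from the threshold, and charge 2 to return as fast as it left. Between these values, volumes of firing times expand on average, as Eq.~(\ref{jacobian}) shows. An explosion can then have positive probability only if changes of firing order compensate for the expansion. In Theorem~\ref{open}, these changes occur among the spikes that share a phase.

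Several questions remain open. We have not decided whether a general network with $\sigma=2$ can explode with positive probability in a periodic order. Theorem~\ref{entropy} requires at least $\sigma/(\sigma-1)$ neurons, while our construction uses far more, and we do not know the true minimum. The network of Theorem~\ref{open} is also asymmetric. We do not know whether symmetric networks with $\sigma$ close to 1 can explode from an open set.

\end{document}
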